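# Sharp limits on the convergence of Block Inexact-Newton methods for reducible systems with many blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Block Inexact-Newton method sweeps through the $m$ blocks of a block triangular system and solves one linear system per block with relative residual $\eta$. It is known to converge locally for every $\eta<1$, in a norm that depends on the problem. We determine what can be guaranteed in the Euclidean norm, uniformly in $m$, for affine systems with condition number at most $\kappa>1$. The method contracts uniformly exactly when $\eta<1/(2\kappa+1)$, and above this value it needs order $m$ sweeps in the worst case. We then consider all methods, possibly randomized, that access the system only through $p$ inexact solves per block and sweep and a number of function values independent of the block sizes. Their optimal worst-case residual reduction after $K$ sweeps is exactly $\min\{1,\kappa\eta^p\}^K$. If $\kappa\eta^p<1$, a modified Block Inexact-Newton method attains it. If $\kappa\eta^p>1$, each of these methods needs $\Omega(m^\gamma)$ sweeps to halve the residual in the worst case, where $\gamma>0$ can be taken close to $1$ for large $\kappa\eta^p$.

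**Keywords.** Nonlinear systems, Inexact-Newton methods, reducible systems, lower bounds. AMS: 65H10, 65F10, 65Y20

## 1 Introduction

A system of equations $F(x)=0$ is reducible if it can be written as

$$F_1(x_1)=0,\quad F_2(x_1,x_2)=0,\quad\ldots,\quad F_m(x_1,\ldots,x_m)=0, \tag{1}$$

where $x_i$ and the values of $F_i$ belong to $\mathbb R^{n_i}$. Dennis, Martínez and Zhang [4] studied methods that visit the blocks in order and take one or several Newton-like steps on each. In the Block Inexact-Newton method (BIN) of Krejić and Martínez [10], each block receives one step, which satisfies the relative residual test of Dembo, Eisenstat and Steihaug [3] with forcing term $\eta$. Theorem 1 of [10] gives local $q$-linear convergence, in a suitable norm, for every $\eta<1$.

The intended applications have many blocks, and that norm may deteriorate as $m$ grows. One would like a theorem whose constants depend on the condition number $\kappa$ of the Jacobian but not on $m$, either for BIN or for some improvement of it. This is related to the question raised at the end of [10], namely whether a block should receive one iteration or several before the next block is treated.

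We answer both questions in the worst-case sense for affine systems. Such systems satisfy all the assumptions of [10], and by scaling they reproduce their behavior arbitrarily close to the solution. Hence they limit any local theory. The exact worst-case factor per sweep of BIN turns out to be

$$\frac{\kappa\eta}{1-(\kappa+1)\eta}$$

when the denominator is positive, and infinite otherwise.

Our main result concerns all methods built from function values and $p$ inexact solves per block and sweep, with a number of function values that does not grow with the block sizes. This class allows relaxation, line searches, transpose-free Krylov or Anderson acceleration, reordering of the blocks and randomization. The best possible factor per sweep is exactly

$$\min\{1,\kappa\eta^p\}.$$

Thus progress independent of $m$ is possible if and only if $p>\log\kappa/\log(1/\eta)$. For example, if $\kappa=20$ and $\eta=0.1$, no fixed number of sweeps with one solve per block guarantees any fixed reduction of the residual. With two solves per block, every sweep can divide the residual by five.

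Several earlier results are related to ours. Hammarling and Wilkinson observed large transient growth of SOR, and a well-conditioned bidiagonal example is discussed in [8, Chapter 17]. Southworth [13] used block Toeplitz symbols to obtain tight bounds for parareal and multigrid reduction in time. A convergence theorem for (1) with more general inner methods was given in [9]. These works analyze particular iterations. For methods that use only products with the matrix, the cyclic shift is the classical hard example for GMRES [11]. Dereziński, Epperly and Meyer [5] proved that all such methods, even randomized ones, need a number of products proportional to the dimension. Their model has no inner solver, and an inner solver with any $\eta<1$ removes that obstruction when there is only one block. We show that the coupling of many blocks restores it precisely when $\kappa\eta^p\ge1$. We do not know of an earlier lower bound of this kind.

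Two of our tools are borrowed. Orthogonal Hessenberg matrices are used to prescribe residual norms, as in the theory of GMRES [6, 7]. Orthogonal changes of variables are used to hide an example from an algorithm, as in [12] and, for randomized algorithms, in [2, 5]. The new ingredient is an analytic deformation of a Hessenberg matrix that leaves its subdiagonal fixed. Its Taylor coefficients provide the coupling between the blocks.

Section 2 defines the class of methods and contains two technical lemmas. In Section 3 we find the exact factor of BIN and analyze a modified method, which also applies to nonlinear systems. The lower bounds for general methods are proved in Section 4. Section 5 discusses consequences and limitations.

## 2 Sweep methods

We follow the notation of [10]. Thus $\bar x_i=(x_1,\ldots,x_i)$, $x^{k,i}=(\bar x^{k+1}_{i-1},x_i^k)$, and $J_i$ is the Jacobian of $F_i$ with respect to $x_i$. We also write $\bar F_i=(F_1,\ldots,F_i)$. Euclidean norms and their subordinate matrix norms are denoted by $|\cdot|$ on one block and by $\|\cdot\|$ on several blocks.

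Let $0<\eta<1$. An *$\eta$-solve* on block $i$ receives a vector $v$ and returns some $d$ such that

$$|J_id-v|\le\eta|v|. \tag{2}$$

Nothing else is assumed about $d$. A sweep of BIN performs, for $i=1,\ldots,m$, an $\eta$-solve with $J_i=J_i(x^{k,i})$ and $v=-F_i(x^{k,i})$, and sets $x_i^{k+1}=x_i^k+d$.

Let $\mathcal L(\kappa)$ be the class of systems (1) of the form $F(x)=Ax-b$, with $b\ne0$ and $\|A\|\|A^{-1}\|\le\kappa$. The number and the sizes of the blocks are arbitrary. A *schedule* consists of integers $p_k\ge1$ and numbers $\eta_k\in(0,1)$, $k=1,\ldots,K$. We always write

$$\theta_k=\eta_k^{p_k}.$$

A *sweep method* for $\mathcal L(\kappa)$ with this schedule runs in $K$ consecutive stages, called sweeps, and then outputs a point $x^K$. It obeys the following rules.

**(S1)** During sweep $k$ it performs at most $p_k$ $\eta_k$-solves on each block. Their order and their right-hand sides are arbitrary.

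**(S2)** It may evaluate $F$ at any point and at any time. The total number of evaluations is at most $N$, where $N$ may depend on $m$, $\kappa$ and the schedule, but not on the block sizes.

**(S3)** It knows $\kappa$ and the dimensions, and has no other access to $A$ and $b$. Its decisions are arbitrary measurable functions of the previous answers and of a random seed.

Products with $A$ and with its blocks are differences of function values, so they are allowed. Products with transposes are not. The restriction on $N$ says that the blocks are too large to be assembled column by column.

The *worst-case factor* of a method is the supremum of $\mathbb E\|F(x^K)\|/\|F(0)\|$ over all systems in $\mathcal L(\kappa)$ and all solvers that satisfy (2). Observe that $p_k$ steps of iterative refinement turn $\eta_k$-solves into one $\theta_k$-solve.

The first lemma exchanges the roles of the two vectors in a relative error bound.

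**Lemma 1** *If $0\le q<1$ and $|a-b|\le q|a|$, then $|(1-q^2)a-b|\le q|b|$.*

*Proof.* Expanding the squares gives

$$|(1-q^2)a-b|^2-q^2|b|^2=(1-q^2)\left(|a-b|^2-q^2|a|^2\right).\qquad\square$$

Our examples will be built from block Toeplitz matrices. Let $\Phi(\zeta)=\sum_{h\ge0}\Phi_h\zeta^h$ be a bounded analytic square matrix function on the open unit disc $\mathbb D$, and let $\|\Phi\|_\infty=\sup_{\mathbb D}|\Phi(\zeta)|$. We denote by $T_m(\Phi)$ the block lower triangular matrix with blocks $\Phi_{i-j}$, $1\le j\le i\le m$. Given $t\in(0,1)$, define

$$Ex=\sqrt{1-t^2}\,\sum_{i=1}^mt^{i-1}x_i .$$

Then $EE^T=(1-t^{2m})I$, so $\|E\|\le1$. The next lemma collects standard facts. Its last assertion says that, for large $m$, the matrix $T_m(\Phi)$ imitates $\Phi(t)$, although its diagonal blocks are equal to $\Phi(0)$.

**Lemma 2** *We have $T_m(\Phi\Psi)=T_m(\Phi)T_m(\Psi)$ and $\|T_m(\Phi)\|\le\|\Phi\|_\infty$. In particular, if $\Phi^{-1}$ exists and is bounded, the condition number of $T_m(\Phi)$ is at most $\|\Phi\|_\infty\|\Phi^{-1}\|_\infty$. Moreover,*

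$$|ET_m(\Phi)x-\Phi(t)Ex|\le t^m\|\Phi\|_\infty\|x\|. \tag{3}$$

*Proof.* Write $\Phi(\zeta)\sum_ix_i\zeta^{i-1}=\sum_{j\ge0}y_j\zeta^j$. Then $T_m(\Phi)x=(y_0,\ldots,y_{m-1})$, which gives the product rule. By Parseval's identity, $\sum_j|y_j|^2\le\|\Phi\|_\infty^2\|x\|^2$, which gives the norm bound. The left side of (3) equals $\sqrt{1-t^2}\,|\sum_{j\ge m}t^jy_j|$, so (3) follows from the Cauchy–Schwarz inequality. $\square$

## 3 Convergence independent of the number of blocks

We begin with BIN itself. Define

$$\beta(\eta,\kappa)=\frac{\kappa\eta}{1-(\kappa+1)\eta}\quad\text{if }(\kappa+1)\eta<1,\qquad\beta(\eta,\kappa)=\infty\quad\text{otherwise}.$$

The following theorem shows that this is the exact worst-case factor of one sweep, and that any smaller factor can persist for a number of sweeps proportional to $m$. Part (c) is a quantitative form of the scaling argument in [10, Lemma 3].

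**Theorem 1** *Let $\kappa>1$ and $0<\eta<1$, and consider BIN with forcing term $\eta$.*

*(a) If $\beta(\eta,\kappa)<\infty$, then $\|F(x^{k+1})\|\le\beta(\eta,\kappa)\|F(x^k)\|$ on $\mathcal L(\kappa)$.*

*(b) For each $\rho\in(0,\beta(\eta,\kappa))$ there is $c>0$ with the following property. For every $m$ there are a system in $\mathcal L(\kappa)$ with $m$ blocks of size two and a run of BIN from $x^0=0$ such that*

$$\|F(x^k)\|\ge\rho^k\|F(x^0)\|\quad\text{for }0\le k\le cm .$$

*(c) There is $C=C(\eta,\kappa)$ such that $\|F(x^k)\|\le C^m\left(\frac{1+\eta}2\right)^k\|F(x^0)\|$ on $\mathcal L(\kappa)$.*

*Proof.* Put $h=x^{k+1}-x^k$, $r=F(x^k)$ and $r^+=F(x^{k+1})$. Since $F$ is affine, $F_i(x^{k,i})=r_i^+-J_ih_i$, and (2) reads

$$|r_i^+|\le\eta|r_i^+-J_ih_i|. \tag{4}$$

(a) By (4) and $|J_i|\le\|A\|$,

$$(1-\eta)\|r^+\|\le\eta\|A\|\|h\|\le\kappa\eta\|r^+-r\|\le\kappa\eta(\|r^+\|+\|r\|).$$

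Rearranging gives the assertion.

(b) Choose $0<\eta'\le\eta$ and $1<\kappa'<\kappa$ such that $\rho<\beta(\eta',\kappa')<\infty$. Then $\tau=\eta'/(1-\eta')<1/\kappa'$. Let $\Phi$ be the exponential of a conformal map that fixes $0$ and takes $\mathbb D$ onto the strip $-\log\kappa'<\operatorname{Re}z<\log(\kappa/\kappa')$. Then $\Phi(0)=1$, and the range of $\Phi$ is the whole annulus $1/\kappa'<|z|<\kappa/\kappa'$. Therefore $f=\tau/(\Phi+\tau)$ is analytic and

$$\|f\|_\infty=\frac{\tau}{1/\kappa'-\tau}=\beta(\eta',\kappa')>\rho .$$

After a rotation of the variable, $|f(t)|>\rho$ for some $t\in(0,1)$.

Identify $\mathbb C$ with $\mathbb R^2$ and take $A=T_m(\Phi)$ and $F(0)=E^T1$. By Lemma 2 this system belongs to $\mathcal L(\kappa)$. Since $J_i=I$, the answer $d=(1-\eta')v$ satisfies (2). With this solver $h=-(1-\eta')(r^+-h)$, that is, $r^+=-\tau h$. Together with $r^+=r+Ah$, this gives

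$$r^+=\tau(A+\tau I)^{-1}r=T_m(f)r .$$

Applying (3) to $f^k$ and using $\|F(0)\|\le1$, we obtain

$$\|F(x^k)\|\ge(1-t^{2m})|f(t)|^k-t^m\|f\|_\infty^k\ge|f(t)|^k-2t^m\|f\|_\infty^k .$$

Choose $c>0$ such that $2t^{1/c}\|f\|_\infty\le|f(t)|-\rho$. For $1\le k\le cm$,

$$2t^m\|f\|_\infty^k\le(|f(t)|-\rho)^k\le|f(t)|^k-\rho^k ,$$

and (b) follows.

(c) Let $J=\operatorname{diag}(J_1,\ldots,J_m)$ and $G=I-JA^{-1}$. Then $r^+-Jh=r+G(r^+-r)$. The matrix $G$ is strictly block lower triangular, and its blocks have norm at most $\kappa$. For $0<t<1$, let $\|y\|_t^2=\sum_it^{2i}|y_i|^2$. Summing over the block subdiagonals gives $\|G\|_t\le\delta:=\kappa t/(1-t)$. By (4),

$$(1-\eta\delta)\|r^+\|_t\le\eta(1+\delta)\|r\|_t .$$

For a sufficiently small $t=t(\eta,\kappa)$ this implies $\|r^+\|_t\le\frac{1+\eta}2\|r\|_t$. We can take $C=1/t$. $\square$

**Remarks.** We have $\beta(\eta,\kappa)<1$ exactly when $\eta<1/(2\kappa+1)$. For $\eta>1/(2\kappa+1)$, the residual can grow exponentially in $m$, and the worst-case number of sweeps needed to halve it is $\Theta(m)$. Since the condition number is bounded, the error also grows exponentially. So the constants that relate the norm in [10, Theorem 1] to the Euclidean norm must be exponential in $m$.

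The threshold is discontinuous at $\kappa=1$. In that case $A$ is block diagonal and BIN contracts by the factor $\eta$ for all $\eta<1$. For every $\kappa>1$, the threshold is below $1/3$.

We now modify BIN so as to obtain the factor $\kappa\theta$ from $\theta$-solves. The system may be nonlinear, and no derivatives with respect to earlier blocks are needed. We assume the following.

**(B1)** There are $M,\mu>0$ with $M\mu=\kappa$ such that, for all $i$ and all $\bar x_i,\bar y_i$,

$$\mu^{-1}\|\bar x_i-\bar y_i\|\le\|\bar F_i(\bar x_i)-\bar F_i(\bar y_i)\|\le M\|\bar x_i-\bar y_i\| .$$

**(B2)** Each $J_i$ exists everywhere and is Lipschitz continuous with respect to $x_i$, with constant $L\ge0$.

By varying only $x_i$ in **B1**, we see that $|J_i|\le M$ and $|J_i^{-1}|\le\mu$. Systems in $\mathcal L(\kappa)$ satisfy both assumptions with $L=0$, because the inverse of a leading block submatrix of $A$ is the corresponding submatrix of $A^{-1}$.

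**Algorithm MBIN**

Let $\theta,q\in(0,1)$. Given $x^k$, execute the following steps for $i=1,\ldots,m$.

**Step 1.** Set $v_i=q^2F_i(\bar x_i^k)-F_i(x^{k,i})$.

**Step 2.** Find $d_i$ such that $|J_i(x^{k,i})d_i-v_i|\le\theta|v_i|$.

**Step 3.** Set $x_i^{k+1}=x_i^k+d_i/(1-\theta^2)$.

Up to scaling, the linear system in Step 2 is equation (16) of [10] with $\alpha=1-q^2$, where it serves for globalization. The accuracy test and the over-relaxation in Step 3 are different. In the next theorem, neither the rate nor the admissible initial residual depends on $m$.

**Theorem 2** *Assume **B1** and **B2**. Let $\kappa\theta\le q<1$ and*

$$L\mu^2(1+2\kappa)\|F(x^0)\|\le2(1-\theta)(q-\kappa\theta). \tag{5}$$

*Then the iterates of MBIN satisfy $\|F(x^{k+1})\|\le q\|F(x^k)\|$ for all $k$, and they converge to the solution of (1). On $\mathcal L(\kappa)$, if $\kappa\theta<1$, one may take $q=\kappa\theta$ and any $x^0$.*

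*Proof.* Suppose that $f:=\|F(x^k)\|\le\|F(x^0)\|$. Put $h=x^{k+1}-x^k$ and $r=F(x^{k+1})-q^2F(x^k)$, and write $J_i$ for $J_i(x^{k,i})$. Lemma 1, applied to $v_i$ and $J_id_i$, gives $|J_ih_i-v_i|\le\theta|J_ih_i|$. By **B2**, $r_i$ differs from $J_ih_i-v_i$ by at most $L|h_i|^2/2$. Using also $|J_id_i|\le(1+\theta)|v_i|$, we get

$$|r_i|\le\left(\theta M+\tfrac L2|h_i|\right)|h_i|,\qquad|h_i|\le\frac{\mu|v_i|}{1-\theta}. \tag{6}$$

We prove by induction on $i$ that

$$|r_i|\le\frac q\mu|h_i|,\qquad\|\bar F_i(\bar x_i^{k+1})\|\le q\|\bar F_i(\bar x_i^k)\|,\qquad\|\bar h_i\|\le2\mu f. \tag{7}$$

Assume (7) for the indices smaller than $i$, with $\bar h_0=0$. Then

$$|v_i|\le(1-q^2)|F_i(\bar x_i^k)|+M\|\bar h_{i-1}\|\le(1+2\kappa)f .$$

By (5) and (6), $L|h_i|/2\le(q-\kappa\theta)/\mu$, and the first inequality in (7) follows.

Now let $a=\bar F_i(\bar x_i^k)-\bar F_i(\bar x_i^{k+1})$ and $b=(1-q^2)\bar F_i(\bar x_i^k)$. Then

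$$\|a-b\|=\|\bar r_i\|\le\frac q\mu\|\bar h_i\|\le q\|a\| .$$

Since $(1-q^2)a-b=-(1-q^2)\bar F_i(\bar x_i^{k+1})$, Lemma 1 gives the second inequality in (7). The third follows from $\|\bar h_i\|\le\mu\|a\|$.

Taking $i=m$ and using induction on $k$, we obtain the contraction and the bound $\|x^{k+1}-x^k\|\le2\mu q^k\|F(x^0)\|$. Hence the iterates converge to a solution, which is unique by **B1**. $\square$

## 4 Lower bounds for all sweep methods

In this section we prove that no sweep method improves on the factor $\kappa\theta$ of MBIN, and that no uniform progress is possible when $\kappa\theta\ge1$.

The diagonal blocks of the examples come from an orthogonal Hessenberg matrix, and each solve uncovers one new coordinate of a block. The coupling does not accelerate this process. However, it makes the whole system imitate another Hessenberg matrix, for which the uncovered coordinates are much less useful.

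Given complex numbers with $s_j^2+c_j^2=1$, $j=1,\ldots,\nu$, we define a matrix $H=H(s,c)$ of order $\nu+1$ as a product of plane rotations. To compute $y=Hx$, set $a_{\nu+1}=x_{\nu+1}$, then

$$a_j=c_jx_j+s_ja_{j+1},\qquad y_{j+1}=-s_jx_j+c_ja_{j+1}\qquad(j=\nu,\ldots,1), \tag{8}$$

and finally $y_1=a_1$. Directly from (8), $H$ is upper Hessenberg and

$$H^TH=I,\qquad H_{j+1,j}=-s_j,\qquad H_{1,\nu+1}=s_1\cdots s_\nu . \tag{9}$$

For complex parameters $H$ need not be unitary. The next lemma, which is needed only for Theorem 4, bounds its norm independently of $\nu$.

**Lemma 3** *Let $0<\gamma<1$, $s_j=\tanh\xi_j$ and $c_j=1/\cosh\xi_j$, where $|\operatorname{Im}\xi_j|\le\pi\gamma/4$. Then*

$$|H|=|H^{-1}|\le C_\gamma:=\tan\frac{\pi(1+\gamma)}4 .$$

*Proof.* Write $C=C_\gamma>1$, so that $C+1/C=2/\cos(\pi\gamma/2)$. The vector $(\sqrt C\,a_{j+1},\,Cx_j)$ is mapped to $(\sqrt C\,a_j,\,y_{j+1})$ by

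$$\begin{pmatrix}s_j&c_j/\sqrt C\\ c_j/\sqrt C&-s_j/C\end{pmatrix}.$$

Let $\sigma_1,\sigma_2$ be the singular values of this matrix. Its determinant gives $\sigma_1\sigma_2=1/C<1$. Since $|\cosh\xi|^2-|\sinh\xi|^2=\cos(2\operatorname{Im}\xi)$, its Frobenius norm gives

$$(1-\sigma_1^2)(1-\sigma_2^2)=(1+C^{-2})(1-|s_j|^2)-\frac{2|c_j|^2}C=\frac{|c_j|^2}C\left[\Big(C+\frac1C\Big)\cos(2\operatorname{Im}\xi_j)-2\right]\ge0 .$$

Hence $\sigma_1,\sigma_2\le1$, and

$$C|a_j|^2+|y_{j+1}|^2\le C|a_{j+1}|^2+C^2|x_j|^2 .$$

Adding these inequalities we obtain $|y|\le C|x|$. Finally, $H^{-1}=H^T$. $\square$

From now on, $\kappa>1$ and a schedule are fixed. We consider analytic functions $s_k,c_k$ on $\mathbb D$, $k=1,\ldots,K$, with the following properties.

**(C1)** They are real on $(-1,1)$, $s_k^2+c_k^2=1$, $s_k$ has no zeros, $s_k(0)=\theta_k$ and $c_k(0)>0$.

**(C2)** The matrix function

$$\Psi=H(s,c)\operatorname{diag}\left(\frac{\theta_1}{s_1},\ldots,\frac{\theta_K}{s_K},1\right)$$

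satisfies $\|\Psi\|_\infty\|\Psi^{-1}\|_\infty\le\kappa$.

By (9), the subdiagonal entries of $\Psi(\zeta)$ are the constants $-\theta_k$. Therefore *$\Psi(\zeta)-\Psi(0)$ is upper triangular*, which is the property behind the construction.

Let $j_0=0$, $j_k=p_1+\cdots+p_k$, $I_k=\{j_{k-1}+1,\ldots,j_k\}$ and $\ell=j_K+1$. Let $X_j\subset\mathbb R^\ell$ be the span of the coordinate vectors $e_1,\ldots,e_j$, with $X_0=\{0\}$. The next lemma enlarges $\Psi$ so that there is one coordinate for each solve. If all the $p_k$ equal one, it simply takes $\Phi=\Psi$.

**Lemma 4** *Assume **C1** and **C2**. There are real matrices $P_1,\ldots,P_{\ell-1}$ and an analytic $\ell\times\ell$ function $\Phi$ on $\mathbb D$, with real Taylor coefficients and $\|\Phi\|_\infty\|\Phi^{-1}\|_\infty\le\kappa$, such that:*

*(a) $D=\Phi_0$ is orthogonal, and $DX_j\subset X_{j+1}$ for $0\le j<\ell$;*

*(b) $P_jX_j\subset X_j$ and $|I-DP_j|\le\eta_k$ for $j\in I_k$;*

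*(c) $\Phi_hX_{j_k}\subset X_{j_{k-1}+1}$ for $h\ge1$ and $1\le k\le K$;*

*(d) $|\Phi(t)z-e_1|\ge\prod_k|s_k(t)|$ for $z\in X_{\ell-1}$ and $0<t<1$.*

*Proof.* Let $D$ be the matrix (8) of order $\ell$ whose $j$-th rotation has sine $\eta_k$ and cosine $(1-\eta_k^2)^{1/2}$ for $j\in I_k$. It is orthogonal and upper Hessenberg, as (a) requires.

Let $\Pi_j$ be the orthogonal projection onto $X_j$, and define

$$P_j=D^T-(I-\Pi_j)D^T\Pi_j .$$

Then $P_jX_j\subset X_j$ and $|I-DP_j|=|\Pi_jD(I-\Pi_j)|$. If $j\in I_k$ and $x_1=\cdots=x_j=0$, the recursion (8) gives $|\Pi_jDx|=|a_j|=\eta_k|a_{j+1}|\le\eta_k|x|$. This proves (b).

Next we merge the rotations that belong to one sweep. Let $y=Dx$ and $\alpha_k=a_{j_{k-1}+1}$, so that $\alpha_1=y_1$ and $\alpha_{K+1}=x_\ell$. The steps $j\in I_k$ of (8) form an orthogonal map

$$\big(\alpha_{k+1},(x_j)_{j\in I_k}\big)\mapsto\big(\alpha_k,(y_{j+1})_{j\in I_k}\big)$$

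whose $(1,1)$ entry is $\theta_k$. Put $\hat c_k=(1-\theta_k^2)^{1/2}$. The first row and the first column of this map provide unit vectors $u_k,v_k\in\mathbb R^\ell$, supported on $I_k$ and $I_k+1$ respectively, such that

$$\alpha_k=\theta_k\alpha_{k+1}+\hat c_ku_k^Tx,\qquad\alpha_{k+1}=\theta_k\alpha_k+\hat c_kv_k^Ty .$$

Eliminating $\alpha_k$ gives $v_k^Ty=-\theta_ku_k^Tx+\hat c_k\alpha_{k+1}$. This equation and the first one above are the recursion (8) for the orthogonal matrix $\Psi(0)$. The matrices $U=(u_1,\ldots,u_K,e_\ell)$ and $V=(e_1,v_1,\ldots,v_K)$ have orthonormal columns, and we have shown that $V^TD=\Psi(0)U^T$. Equivalently, $DU=V\Psi(0)$.

Define

$$\Phi=D+V\big(\Psi-\Psi(0)\big)U^T=V\Psi U^T+D(I-UU^T).$$

Then $\Phi(0)=D$. The last term maps the orthogonal complement of the range of $U$ isometrically onto that of the range of $V$. So $\Phi$ is orthogonally equivalent to the direct sum of $\Psi$ and an identity matrix. Since $\|\Psi\|_\infty\ge1$ and $\|\Psi^{-1}\|_\infty\ge1$, the bound in **C2** holds for $\Phi$ too.

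For $h\ge1$ we have $\Phi_h=V\Psi_hU^T$ with $\Psi_h$ upper triangular. If $x\in X_{j_k}$, then $U^Tx$ and $\Psi_hU^Tx$ vanish beyond their first $k$ coordinates. Thus $\Phi_hx$ lies in the span of $e_1,v_1,\ldots,v_{k-1}$, and (c) follows.

Finally, let $z\in X_{\ell-1}$. The last coordinate of $U^Tz$ is zero. Hence $\Psi(t)U^Tz$ is orthogonal to the last column of the real orthogonal matrix $H(s(t),c(t))$. By (9), the first entry of that column is $\prod_ks_k(t)$. Therefore

$$|\Phi(t)z-e_1|\ge|V^T(\Phi(t)z-e_1)|=|\Psi(t)U^Tz-e_1|\ge\prod_k|s_k(t)|.\qquad\square$$

Lemma 4 limits methods that only combine the vectors they have received. To cover all sweep methods, we take many copies of the example, put the right-hand side in one of them, and rotate the unknowns and the equations of each block at random.

**Lemma 5** *Assume **C1** and **C2**. Let $m\ge1$, $0<t<1$ and*

$$0<\rho<\rho_0:=\prod_{k=1}^K|s_k(t)|-3\kappa t^m .$$

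*For every sweep method there are a system in $\mathcal L(\kappa)$ with $m$ blocks and solvers satisfying (2) such that $\mathbb E\|F(x^K)\|\ge\rho\|F(0)\|$. The diagonal blocks are orthogonal, and each solve applies a linear map fixed in advance.*

*Proof.* Take $\Phi$ and $P_j$ from Lemma 4. Let $B=T_m(\Phi)$ and $g=E^Te_1$. Then $0<\|g\|\le1$ and every block $g_i$ lies in $X_1$. We first show that

$$\|Bz-\alpha g\|\ge\rho_0|\alpha|\,\|g\|\quad\text{for all }\alpha\in\mathbb R\text{ and }z\in(X_{\ell-1})^m. \tag{10}$$

By homogeneity we may take $\alpha=1$. Since $\rho_0\le1$, we may also suppose that $\|Bz-g\|\le1$. Then $\|z\|\le2\|\Phi^{-1}\|_\infty$. As $Ez\in X_{\ell-1}$, (3) and Lemma 4(d) give

$$\|Bz-g\|\ge|EBz-Eg|\ge|\Phi(t)Ez-e_1|-t^{2m}-2\kappa t^m\ge\rho_0 ,$$

which proves (10).

*The random system.* Let $r$ be a large integer. Identify each block space with $\mathbb R^{\ell\times r}$, endowed with the Frobenius norm, and let matrices of order $\ell$ act on it by left multiplication. Fix a unit vector $f\in\mathbb R^r$. Let $Q_i,R_i$, $i=1,\ldots,m$, be independent Haar-distributed orthogonal maps of this $\ell r$-dimensional space, and define

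$$F_i(x)=R_i^T\Big(\sum_{h=1}^i\Phi_{i-h}Q_hx_h-g_if^T\Big). \tag{11}$$

The Jacobian is orthogonally equivalent to $r$ copies of $B$. Hence the system belongs to $\mathcal L(\kappa)$. Moreover, $J_i=R_i^TDQ_i$ and $\|F(0)\|=\|g\|$.

During sweep $k$, let $\lambda_i$ be $j_{k-1}$ plus the number of solves already performed on block $i$ in that sweep. These counters never decrease, and $j_{k-1}\le\lambda_i\le j_k$. A new solve on block $i$ is answered by

$$d=Q_i^TP_{\lambda_i+1}R_iv. \tag{12}$$

By **S1** we have $\lambda_i+1\in I_k$, so this is an $\eta_k$-solve by Lemma 4(b).

*Sampling the rotations.* We generate the maps $O\in\{Q_i,R_i\}$ only as they are needed in (11) and (12), and at the end we also compute each $Q_ix_i^K$. Let $S(O)$ be the subspace on which $O^T$ has been determined, initially $\{0\}$. Conditionally on the past, the maps are independent, and the restriction of $O$ to $(O^TS(O))^\perp$ is a uniformly distributed isometry onto $S(O)^\perp$. This follows by induction from the invariance of Haar measure: fixing the image or the preimage of one vector leaves a uniform isometry between the orthogonal complements (compare [5, Theorem 3.1]). Two operations occur.

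1. To compute $O^Tz$, we sample it from its conditional distribution and adjoin $z$ to $S(O)$.
2. To compute $Ox$, let $x'$ be the component of $x$ orthogonal to $O^TS(O)$. If $x'\ne0$, we take a new standard Gaussian matrix $G\in\mathbb R^{\ell\times r}$. We define $Ox'$ as the projection of $G$ onto $S(O)^\perp$, rescaled to length $|x'|$, and we adjoin $G$ to $S(O)$. Whether or not $x'=0$, we then have $Ox\in S(O)$.

The second operation occurs at most $N'=m(N+\ell)$ times. Draw $N'$ independent Gaussian matrices in advance, to be used in order. Let $w$ be the projection of $f$ onto the orthogonal complement of all their rows. Then $Gw=0$ for each of them. The span of the rows has dimension at most $\ell N'$ and a rotation invariant distribution, so

$$\mathbb E|w|^2\ge1-\ell N'/r. \tag{13}$$

*The invariant.* We claim that, at all times and for all $i$,

$$zw\in X_{\lambda_i}\ \text{ for }z\in S(Q_i),\qquad zw\in X_{\lambda_i+1}\ \text{ for }z\in S(R_i). \tag{14}$$

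This holds initially. It is preserved when a counter increases and when one of the Gaussian matrices is adjoined.

Consider an evaluation of $F$ during sweep $k$. First the matrices $Q_hx_h\in S(Q_h)$ are computed. Then the matrix $z$ in parentheses in (11) is adjoined to $S(R_i)$. By (14) and Lemma 4(a),(c),

$$zw\in DX_{\lambda_i}+\sum_{h\ge1}\Phi_hX_{j_k}+X_1\subset X_{\lambda_i+1}.$$

Consider now a solve (12). First $R_iv\in S(R_i)$ is computed. Then $z=P_{\lambda_i+1}R_iv$, which satisfies $zw\in X_{\lambda_i+1}$ by Lemma 4(b), is adjoined to $S(Q_i)$, and $\lambda_i$ increases by one. This proves (14).

*The output.* By (14), the vectors $z_i=(Q_ix_i^K)w$ lie in $X_{\ell-1}$. Multiplying each matrix $R_iF_i(x^K)$ by $w$, and using $f^Tw=|w|^2$ and (10), we obtain

$$|w|\,\|F(x^K)\|\ge\big\|Bz-|w|^2g\big\|\ge\rho_0|w|^2\|g\| .$$

Since $|w|\le1$, it follows that $\|F(x^K)\|\ge\rho_0|w|^2\|F(0)\|$. By **S2**, $N'$ does not depend on $r$. So (13) shows that, for large $r$, the mean of $\|F(x^K)\|$ over the rotations and the seed exceeds $\rho\|F(0)\|$. Some fixed choice of the rotations therefore has the required property. $\square$

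We can now prove the main result. It remains to move each $s_k$ from $\theta_k$ as far towards $1$ as **C2** permits.

**Theorem 3** *For every $\kappa>1$ and every schedule, the smallest worst-case factor of a sweep method on $\mathcal L(\kappa)$ is*

$$\prod_{k=1}^K\min\{1,\kappa\eta_k^{p_k}\}. \tag{15}$$

*It is attained by a deterministic method. For each $\rho$ smaller than (15) there is $m_0$, independent of the method, such that the lower bound $\rho$ holds on systems with any fixed number $m\ge m_0$ of blocks.*

*Proof.* For the upper bound, start at $0$. If $\kappa\theta_k\ge1$, do nothing in sweep $k$. Otherwise, execute one iteration of MBIN with $\theta=\theta_k$ and $q=\kappa\theta_k$, implementing Step 2 by iterative refinement. Theorem 2 gives (15).

For the lower bound, let $\rho>0$ be smaller than (15). Choose numbers $\sigma_k$ with $\theta_k<\sigma_k<\min\{1,\kappa\theta_k\}$ and $\prod_k\sigma_k>\rho$. Consider

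$$H\big(s,\sqrt{1-s^2}\big)\operatorname{diag}(\theta_1/s_1,\ldots,\theta_K/s_K,1)$$

as a function of $s\in\mathbb C^K$, with principal square roots taken componentwise. It is analytic near the real box $\Omega=\prod_k[\theta_k,\sigma_k]$. On $\Omega$ its norm is $1$, and the norm of its inverse is at most $\max_k\sigma_k/\theta_k<\kappa$. By compactness, $\Omega$ has a complex neighborhood on which the product of the suprema of these two norms is at most $\kappa$.

For $\gamma>0$ define

$$s_k(\zeta)=\sigma_k-(\sigma_k-\theta_k)(1-\zeta)^\gamma,\qquad c_k=\sqrt{1-s_k^2}.$$

On $\mathbb D$, the function $(1-\zeta)^\gamma$ has modulus at most $2^\gamma$ and argument at most $\pi\gamma/2$ in absolute value. So its distance to $[0,1]$ tends to zero uniformly as $\gamma\to0$. For small $\gamma$, the range of $s$ lies in the neighborhood above, and **C1** and **C2** hold.

Since $s_k(t)\to\sigma_k$ as $t\to1$, we can fix $t$ with $\prod_ks_k(t)>\rho$. Lemma 5 applies for all $m$ such that $3\kappa t^m<\prod_ks_k(t)-\rho$. $\square$

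When $\kappa\eta^p\ge1$, Theorem 3 says that a fixed number of sweeps guarantees no progress. The last theorem shows that, when the inequality is strict, the stagnation lasts for a number of sweeps that is a power of $m$.

**Theorem 4** *Let $0<\theta<1$, $\kappa\theta>1$, $0<\varepsilon<1$ and*

$$0<\gamma<\frac4\pi\arctan\sqrt{\kappa\theta}-1. \tag{16}$$

*There is $c=c(\kappa,\theta,\gamma,\varepsilon)>0$ with the following property. For every $m$ and every sweep method with $K\le cm^\gamma$ and $\theta_1=\cdots=\theta_K=\theta$, there are a system in $\mathcal L(\kappa)$ with $m$ blocks and solvers satisfying (2) such that*

$$\mathbb E\|F(x^K)\|\ge(1-\varepsilon)\|F(0)\| .$$

*Proof.* By (16), $\gamma<1$ and $C_\gamma^2<\kappa\theta$. Choose $\theta'\in(0,\theta)$ with $C_\gamma^2\le\kappa\theta'$. Put

$$\omega=\frac{1-\theta}{1+\theta},\qquad\omega'=\frac{1-\theta'}{1+\theta'},$$

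so that $\omega<\omega'<1$, and choose $a\in(0,1)$ with $2\omega/(1+a)\le\omega'$. The function $(1-\zeta)/(1-a\zeta)$ maps $\mathbb D$ onto the disc whose diameter is the interval $(0,2/(1+a))$. Hence

$$\chi(\zeta)=\omega\left(\frac{1-\zeta}{1-a\zeta}\right)^\gamma$$

satisfies $0<|\chi|\le\omega'$ and $|\arg\chi|\le\pi\gamma/2$. Let $\xi=-\frac12\log\chi$ and, for all $k$, take

$$s_k=\tanh\xi=\frac{1-\chi}{1+\chi},\qquad c_k=\frac1{\cosh\xi}.$$

Then **C1** holds. Since $\operatorname{Re}\chi>0$ and $|\chi|\le\omega'$, we have $\theta'\le|s_k|\le1$. Since $|\operatorname{Im}\xi|\le\pi\gamma/4$, Lemma 3 gives

$$\|\Psi\|_\infty\le C_\gamma\theta/\theta',\qquad\|\Psi^{-1}\|_\infty\le C_\gamma/\theta .$$

Thus **C2** holds, whatever the value of $K$.

Let $\Lambda=\log(9\kappa/\varepsilon)$ and $t=e^{-\Lambda/m}$. Then $3\kappa t^m=\varepsilon/3$ and $1-t\le\Lambda/m$. Moreover, $0<s_k(t)<1$ and $1-s_k(t)\le2\chi(t)$. By Bernoulli's inequality,

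$$\prod_ks_k(t)\ge1-2K\left(\frac{\Lambda}{(1-a)m}\right)^\gamma\ge1-\frac\varepsilon3$$

whenever $K\le cm^\gamma$, where $c=\frac\varepsilon6\left(\frac{1-a}\Lambda\right)^\gamma$. So $\rho_0\ge1-2\varepsilon/3$, and Lemma 5 applies with $\rho=1-\varepsilon$. $\square$

**Remarks.** The right side of (16) tends to $1$ as $\kappa\theta\to\infty$. No exponent larger than $1$ is possible, because BIN halves the residual in $O(m)$ sweeps by Theorem 1(c).

If all the $\eta_k$ equal $\eta$, the solver in Theorems 3 and 4 can be one fixed preconditioner per block. Indeed, Arveson's formula [1] states that the distance from a square matrix $Y$ to the upper triangular matrices is $\max_j|(I-\Pi_j)Y\Pi_j|$. Taking $Y=D^T$ and passing to real parts, we obtain a real upper triangular $P$ with $|I-DP|\le\eta$. It can replace every $P_j$ in Lemma 4.

## 5 Conclusions

The condition $\eta<1$ suffices for BIN on each fixed system, but uniformity in $m$ requires forcing terms of order $1/\kappa$. The threshold is $1/(2\kappa+1)$ for BIN and $1/\kappa$ for the best sweep method with one solve per block. We note three consequences for the choices discussed in [10].

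1. Suppose that $P$ solves of accuracy $\eta$ are available for each block. If they are divided into $K$ sweeps, each long enough to guarantee progress, the optimal factor is $\kappa^K\eta^P$. Every return to the first block therefore costs exactly a factor $\kappa$. For the affine worst case it is optimal to finish each block before starting the next. This does not affect the reasons given in [10] for using one iteration far from the solution of a nonlinear problem.

2. The global algorithm of [10] admits a test in which the residual of block $i$ is compared with $\eta|F_i(\bar x_i^k)|$ rather than with the current right-hand side. On affine systems this gives the factor $\eta$ in one sweep, for all $m$ and $\kappa$. By Theorem 3, a fixed relative accuracy $\theta$ can guarantee the same reduction only if $\theta\le\eta/\kappa$. In the worst case, that test therefore transfers the factor $\kappa$ to the inner solver.

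3. Under **B1** and **B2**, if $\kappa$ is known and $\kappa\theta<1$, MBIN achieves any factor $q\in(\kappa\theta,1)$ for all initial residuals below a bound that does not depend on $m$. The optimal affine rate is thus approached locally even when the coupling is not differentiable.

In our examples a block may depend on all the previous ones, and $m_0$ in Theorem 3 may be very large. We make no claim of optimality for block bidiagonal systems, or for methods that can multiply by the transposed Jacobian. The exact order of growth in $m$ of the optimal number of sweeps, which lies between the bound of Theorem 4 and $O(m)$, remains open.

## References

[1] W. Arveson, Interpolation problems in nest algebras, *Journal of Functional Analysis* 20 (1975), 208-233.

[2] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, Query lower bounds for log-concave sampling, *Journal of the ACM* 71 (2024).

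[3] R. S. Dembo, S. C. Eisenstat and T. Steihaug, Inexact Newton methods, *SIAM Journal on Numerical Analysis* 19 (1982), 400-408.

[4] J. E. Dennis, J. M. Martínez and X. Zhang, Triangular decomposition methods for solving reducible nonlinear systems of equations, *SIAM Journal on Optimization* 4 (1994), 358-382.

[5] M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842 (2026).

[6] J. Duintjer Tebbens, G. Meurant, H. Sadok and Z. Strakoš, On investigating GMRES convergence using unitary matrices, *Linear Algebra and its Applications* 450 (2014), 83-107.

[7] A. Greenbaum and Z. Strakoš, Matrices that generate the same Krylov residual spaces, in *Recent Advances in Iterative Methods*, Springer, New York, 1994, 95-118.

[8] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, second edition, SIAM, Philadelphia, 2002.

[9] N. Krejić, V. L. R. Lopes, J. M. Martínez and R. Pérez, *Incomplete decomposition algorithms for discrete dynamic nonlinear models*, Research Report, IMECC, University of Campinas (1998).

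[10] N. Krejić and J. M. Martínez, A globally convergent Inexact-Newton method for solving reducible nonlinear systems of equations, *Optimization Methods and Software* 13 (2000), 11-34. Numbering follows the version of December 30, 1998.

[11] N. M. Nachtigal, S. C. Reddy and L. N. Trefethen, How fast are nonsymmetric matrix iterations?, *SIAM Journal on Matrix Analysis and Applications* 13 (1992), 778-795.

[12] A. S. Nemirovsky, Information-based complexity of linear operator equations, *Journal of Complexity* 8 (1992), 153-175.

[13] B. S. Southworth, Necessary conditions and tight two-level convergence bounds for parareal and multigrid reduction in time, *SIAM Journal on Matrix Analysis and Applications* 40 (2019), 564-608.
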